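# Discriminant rules for many homoscedastic Gaussian groups: Pairwise coupling without asymptotic loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized rule is proposed that merges two-group linear discriminant rules, one for each pair, into a single rule for $G$ Gaussian groups with a common covariance matrix. The two-group directions may come from any method applied to an independent sample, provided their standardized separations stay away from zero. Nothing else is assumed about the dimension, the means or the non-singular covariance.

The expected error of the merged rule is asymptotically at most the Bayes error of every homoscedastic Gaussian problem, with the same priors, whose Mahalanobis distances do not exceed these separations. This holds up to an arbitrarily small contraction of the distances when group sizes grow faster than $\ln G$, and without contraction when they grow faster than $\ln^8G$. For known covariance the argument gives an exact result: $G$ convex hypotheses about a Gaussian mean are never harder to test than $G$ points that are no farther apart.

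Consequently, the Kantorovich bound known for two-group naive and factor-model rules can be attained with any number of groups. For known means, equal priors, a given working covariance and sufficiently many variables, its constant cannot be improved, and it cannot be attained with $o(\ln G)$ observations.

**Key words:** Discriminant Analysis, High Dimensionality, Pairwise Coupling, Convex Hypotheses, Min-Max Regret.

**AMS subject classification:** 62H30, 62C20

## 1 Introduction

When variables outnumber observations, the covariance matrix $\Sigma$ in Fisher's rule is usually replaced by a simpler working matrix $S$. For two Gaussian groups the price is well understood. Bickel and Levina [2] treated diagonal $S$, and Duarte Silva [7] treated the factor form $S=\beta\beta^\top+\Omega^2$. If $S^{-1/2}\Sigma S^{-1/2}$ has condition number at most $K$, the working rule does at least as well as the Bayes rule would if the Mahalanobis distance were multiplied by

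$$\kappa=\frac{2\sqrt K}{1+K}.\tag{1}$$

Donoho and Ghorbani [6] later optimized this guarantee in spiked models. Duarte Silva leaves the case of more than two groups for future work.

With many groups the error depends on the whole geometry of the means. Under a correct structural model one can aim at the Bayes rule itself, as in [3]. Otherwise there are two standard approaches.

The first combines two-group rules, for instance by voting [9] or by pairwise coupling [11]. General guarantees, such as those of Abramovich and Pensky [1] and of Goldenshluger, Juditsky and Nemirovski [10], add up the pairwise errors. Such sums lose the geometry. For $G$ equidistant groups they require squared distances of about $8\ln G$, whereas the Bayes rule requires $4\ln G$.

The second approach refits Fisher's rule on the span of the two-group directions. For a single working matrix and exact means, the matrix Kantorovich inequality [14] shows that this span retains the factor $\kappa$. But the refit needs at least as many observations as the span has dimensions. That can be $G-1$, or $G(G-1)/2$ when each pair selects its own variables.

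We show that two-group guarantees can be transferred to $G$ groups with no asymptotic loss. The sample size needed per group is logarithmic or polylogarithmic in $G$, and does not depend on the dimension. The closest results we know are Burnashev's exact solution for two convex hypotheses [4] and Mourtada's comparison theorem [15]. The latter implies that, for known means and equal priors, the Bayes error does not increase when all distances increase. In our problem the means and the joint law of the pairwise scores are unknown, and cannot in general be estimated.

Section 2 defines the rule, and Section 3 states its properties. Section 4 treats variable selection and computation. Section 5 gives lower bounds, and Section 6 discusses limitations. All three theorems are proved in Section A.

## 2 A Coupled Discriminant Rule

Let $Y\in\{1,\dots,G\}$, $G\ge2$, have known positive prior probabilities $\pi_g$. Given $Y=g$, let $X\sim N_p(\mu_g,\Sigma)$ with $\Sigma$ non-singular, and write $\theta=(\mu_1,\dots,\mu_G,\Sigma)$. The training data are independent vectors

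$$\bar X_g\sim N_p(\mu_g,\Sigma/n_g),\quad n_g\ge m;\qquad Z_1,\dots,Z_n\sim N_p(0,\Sigma),\quad n\ge2 .$$

An ordinary sample supplies them, the $Z_i$ being its $n=\sum_g n_g-G$ orthonormal within-group contrasts. We also allow $m=\infty$, which means that the means are known. The misclassification probability of a rule $\delta$, averaged over the training data and any randomization, is $W(\delta,\theta)$.

For each pair we are given a non-zero direction $w_{gh}=-w_{hg}$. It is either fixed or computed from an independent pilot sample, on which we condition. Its *separation* is

$$D_{gh}=\frac{w_{gh}^\top(\mu_g-\mu_h)}{\sigma_{gh}},\qquad \sigma_{gh}^2=w_{gh}^\top\Sigma w_{gh}.$$

Cutting $w_{gh}^\top X$ midway between the two group means gives the two-group error $\Phi(-D_{gh}/2)$.

A *configuration* is a list $\nu=(\nu_1,\dots,\nu_G)$ of points in a Euclidean space, with distances $d_{gh}(\nu)=\|\nu_g-\nu_h\|$. Let $N$ be a standard Gaussian vector, with density $\varphi$. The *reference problem* is to recover $Y$ from $\nu_Y+N$. Its Bayes error is

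$$B(\nu)=1-\int\max_g\pi_g\varphi(s-\nu_g)\,ds .$$

This depends only on the distances, so we may place $\nu$ in $\mathbb R^G$. Since noise can always be added, $B(\lambda\nu)$ is non-increasing in $\lambda\ge0$. The Bayes error of the actual problem is $B(\nu(\theta))$, where $\nu_g(\theta)=\Sigma^{-1/2}\mu_g$.

Fix $0<\epsilon\le1/10$, the conjugate exponents $a=1+\epsilon$ and $b=1+1/\epsilon$, and $T=\lfloor n/2\rfloor$. A *soft decision* is a measurable map $\psi:\mathbb R^G\to[0,\infty)^G$ with $\|\psi(s)\|_a\le1$ for all $s$. The rule $\delta_C$ has four steps.

**Step 1: calibration.** Set $f_{gg}=0$ and, for $g\neq h$,

$$\hat\sigma_{gh}^2=\frac{\sum_{i=1}^T(w_{gh}^\top Z_i)^2}{(1-\epsilon)^2T},\qquad f_{gh}(x)=\frac{w_{gh}^\top\big(x-\frac12(\bar X_g+\bar X_h)\big)}{\hat\sigma_{gh}},\qquad \hat D_{gh}=2f_{gh}(\bar X_g).$$

**Step 2: choice of a reference problem.** With $x_g(s)=\pi_g\varphi(s-\nu_g)$, put $V(\nu)=\int\|x(s)\|_b\,ds$. This also depends only on the distances, and $1-B(\nu)\le V(\nu)\le1$. Let $\hat\nu$ maximize $V$ subject to

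$$d_{gh}(\nu)\le\min\big\{(1-\epsilon)^5\max(\hat D_{gh},0),\ \sqrt{\epsilon^5T}\big\}\quad\text{for all }g\ne h.\tag{2}$$

With $\nu_1=0$ the feasible set is compact and $V$ is continuous, so a measurable maximizer exists. Using $\nu=\hat\nu$ in $x$, define

$$\psi^0_g(s)=\big(x_g(s)/\|x(s)\|_b\big)^{b-1}.\tag{3}$$

This is a soft decision, and $\sum_g\pi_gE\psi_g^0(\hat\nu_g+N)=V(\hat\nu)$.

**Step 3: splitting the new observation.** Let $O$ be a $T\times T$ orthogonal matrix whose first column has all entries $T^{-1/2}$. Put

$$X^t=X+\sqrt T\sum_{j=2}^TO_{tj}Z_{T+j},\qquad t=1,\dots,T.$$

Given $Y=g$, these are independent $N_p(\mu_g,T\Sigma)$ vectors. Let $y^t_{gh}$ be $f_{gh}(X^t)/\sqrt T$, clipped to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. With $r_{gh}=d_{gh}(\hat\nu)/\sqrt T$, set

$$z^t_{gh}=\frac{r_{gh}}{\epsilon}\left[y^t_{gh}-\frac{r_{gh}\big(1+(y^t_{gh})^2\big)}{4(1-\epsilon)^2}\right].\tag{4}$$

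**Step 4: coupling.** For $t=1,\dots,T$, with $E_N$ averaging over $N$ only, define

$$\phi^t_g(s)=E_N\,\psi_g^{t-1}\Big(s+\frac{\hat\nu_g}{T}+\frac{N}{\sqrt T}\Big),\qquad \omega^t_g(s)=\Big(\frac{\phi_g^t(s)}{\|\phi^t(s)\|_a}\Big)^a,\tag{5}$$

$$\psi_g^t(s)=\phi_g^t(s)\Big(1+\sum_h\omega_h^t(s)z^t_{gh}\Big).\tag{6}$$

Where $\phi^t(s)=0$, set $\psi^t(s)=0$. Assign $X$ to group $g$ with probability $\psi_g^T(0)^a$, and give any remaining probability to group 1. Lemma 1 below shows that these probabilities are valid.

The idea resembles Lindeberg's replacement method. The reference observation is a sum of $T$ independent increments, and each in turn is replaced by a piece of the real observation. Formula (5) removes an increment by averaging each coordinate under its own hypothesis, which may push the norm above one. Formula (6) restores the bound for every value of the data, without lowering the expected coordinate of the true group.

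## 3 Asymptotic Properties

The main result compares $\delta_C$ with every reference problem whose pairs are no better separated than ours.

**Theorem 1.** *Suppose that $c=\min_{g\ne h}D_{gh}>0$. Let $\nu$ be any configuration with $d_{gh}(\nu)\le D_{gh}$ for all $g\ne h$.*

*(i) For all $p$, $\theta$ and $0<\epsilon\le1/10$,*

$$W(\delta_C,\theta)\le(1+\epsilon)\,B\big((1-9\epsilon)\nu\big)+\frac{2G^2}{\epsilon}e^{-\epsilon^6n/24}+G^2e^{-\epsilon^2c^2m/32}.\tag{7}$$

*(ii) Take $\epsilon=\min\{1/10,\,(\ln G/\min(m,n))^{1/7}\}$, and consider any sequence of problems with $c$ bounded away from zero. If $\min(m,n)/\ln G\to\infty$, then*

$$W(\delta_C,\theta)\le B(\lambda\nu)+o(1)\quad\text{for each fixed }0<\lambda<1.$$

*If $\min(m,n)/\ln^8G\to\infty$, then $W(\delta_C,\theta)\le B(\nu)+o(1)$.*

The rule does not need to know $\nu$. The benchmark $B(\nu)$ cannot be lowered in general. Indeed, the assumptions hold for the reference problem itself with Fisher's directions, and there no rule has smaller error.

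We now apply the theorem to rules built on working covariances, which may differ from pair to pair. Write $\Delta_{gh}=\mu_g-\mu_h$ and $M_{gh}=\|\Sigma^{-1/2}\Delta_{gh}\|$.

**Corollary 1.** *Let the means be distinct, and let $w_{gh}=S_{gh}^{-1}\hat\Delta_{gh}$ with $S_{gh}$ positive definite. Suppose that, for every pair, $S_{gh}^{-1/2}\Sigma S_{gh}^{-1/2}$ has condition number at most $K$ and $\|\Sigma^{-1/2}(\hat\Delta_{gh}-\Delta_{gh})\|\le\eta M_{gh}$, where $2\eta<\kappa$. Then Theorem 1 applies with $\nu=(\kappa-2\eta)\,\nu(\theta)$.*

*Proof.* Kantorovich's inequality states that $(v^\top v)^2\ge\kappa^2(v^\top Av)(v^\top A^{-1}v)$ for positive definite $A$ with condition number at most $K$. Omitting subscripts, take $v=S^{-1/2}\hat\Delta$ and $A=S^{-1/2}\Sigma S^{-1/2}$. This gives $w^\top\hat\Delta/\sigma\ge\kappa(1-\eta)M$. By Cauchy–Schwarz, replacing $\hat\Delta$ by $\Delta$ in the numerator costs at most $\eta M$. ∎

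For two equally likely groups, $B(\kappa\nu(\theta))=1-\Phi\big(\sqrt K M_{12}/(1+K)\big)$, which is the bound of [2] and [7]. The hypotheses of the corollary concern two groups at a time.

When $\Sigma$ is known, the $Z_i$ can be simulated and all error terms disappear.

**Theorem 2.** *Let $X\sim N_p(\mu,\Sigma)$ with $\Sigma$ known. Let $C_1,\dots,C_G$ be non-empty convex sets, and let $\nu$ be a configuration such that the Mahalanobis distance between $C_g$ and $C_h$ is at least $d_{gh}(\nu)$ for all $g\ne h$. For every rule $\delta_0$ in the reference problem there is a randomized rule $\delta$ such that*

$$\inf_{\mu\in C_g}P_\mu\big(\delta(X)=g\big)\ \ge\ P\big(\delta_0(\nu_g+N)=g\big)\qquad\text{for every }g.$$

For $G=2$ this is the result of [4]. For single points, averaging over $g$ recovers the finite case of the comparison theorem in [15]. If the sets are at mutual distances at least $d$, their min-max error is at most

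$$1-\int_{\mathbb R}\varphi(x)\,\Phi\big(x+d/\sqrt2\big)^{G-1}dx,$$

with equality for the vertices of a regular simplex. So the simplex is least favourable among all such families of convex hypotheses. This error tends to zero once $d^2\ge(4+\eta)\ln G$ with $\eta>0$ fixed and $G\to\infty$. That is asymptotically half the requirement obtained by summing pairwise errors.

## 4 Variable Selection and Computation

Each pair may use its own variables. Let $D^{(k)}_{gh}$ be the largest Mahalanobis distance between groups $g$ and $h$ on a subset of $k$ variables. From a pilot sample of the same size as the training sample, choose $w_{gh}$ to maximize the empirical separation among directions with at most $k$ non-zero entries.

**Corollary 2.** *Suppose that $p\ge2$, that $\min_{g\ne h}D^{(k)}_{gh}$ is bounded away from zero, and that $(k\ln p+\ln G)/\min(m,n)\to0$. Choose $\epsilon$ as in Theorem 1(ii). If $d_{gh}(\nu)\le D_{gh}^{(k)}$ for all pairs, then the error, averaged also over the pilot sample, is at most $B(\lambda\nu)+o(1)$ for each fixed $0<\lambda<1$.*

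*Proof.* The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$. A standard Gaussian $k$-vector has norm at most $\sqrt k+x$, except with probability $e^{-x^2/2}$ (see [5]).

Take $k\ln p+\ln G\ll x^2\ll\min(m,n)$, and apply both bounds to every whitened subset and every pair. With probability tending to one, each empirical separation equals $(1+o(1))(D+o(1))$, uniformly, where $D$ is its true value. Hence $D_{gh}\ge(1-o(1))D^{(k)}_{gh}$ for all pairs. Apply Theorem 1(ii) to $\sqrt\lambda\,\nu$. ∎

No eigenvalue condition is involved, and the full mean vectors need not be estimable.

The functions in (5)–(6) need not be stored exactly. For a soft decision $\psi$, define its *values* at stage $t$ by

$$A^t_g(\psi)=E_N\,\psi_g\big((1-t/T)\hat\nu_g+\sqrt{1-t/T}\,N\big).\tag{8}$$

The proof of Proposition 1 below remains valid if $\psi^t$, $t<T$, is replaced by any soft decision whose values are smaller by at most $\eta$, chosen without looking at later pieces of $X$. The total cost is at most $2T\eta$ in error probability.

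For any weights $\pi'$, Hölder's inequality shows that $\sum_g\pi'_gA_g^t$ is maximized by a function of the explicit form (3), built from $\pi'$ and the Gaussian densities of stage $t$. Playing multiplicative weights [8] against these best responses gives an acceptable replacement, namely the average of $O(\eta^{-2}\ln G)$ of them. The values needed are expectations of bounded functions, nested at most twice through the Lipschitz map $\phi\mapsto\psi$ in (6), and can be estimated by Monte Carlo.

Given $\hat\nu$, Step 4 can therefore be approximated in time polynomial in $G$, $T$ and $1/\eta$. We make no such claim for the maximization in Step 2 or for best subset selection.

## 5 Min-Max Regret and Sample Size

We now show that neither the constant $\kappa$ nor the order $\ln G$ can be improved. Let the priors be equal and the means be known to the rule. Fix $K>1$ and a positive definite working matrix $S$. Let $\Gamma_K$ contain all $\theta$ with distinct means for which $S^{-1/2}\Sigma S^{-1/2}$ has condition number at most $K$. Define

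$$R(\lambda)=\inf_\delta\ \sup_{\theta\in\Gamma_K}\big[W(\delta,\theta)-B(\lambda\nu(\theta))\big],$$

where the infimum runs over all rules.

**Theorem 3.** *Fix $\lambda>0$.*

*(i) If $\lambda<\kappa$ and $n/\ln G\to\infty$, then $\limsup R(\lambda)\le0$.*

*(ii) If $\lambda>\kappa$ and $n/p\to0$, then $\liminf R(\lambda)>0$.*

*(iii) If $\lambda>K^{-1/2}$, $p\ge2G$ and $n/\ln G\to0$, then $R(\lambda)\to1$.*

Since $K^{-1/2}<\kappa$, there is a whole interval of benchmarks for which the regret passes from one to at most zero as $n$ crosses the order $\ln G$. For the value $K=3.82$ reported under condition C in [7], it runs from about $0.51$ to $0.81$.

The nearest-centroid rule in the metric of $S$ ignores the $Z_i$, as does voting among the corresponding two-group rules. Part (iii) therefore applies to both, and they cannot replace $\delta_C$ in Corollary 1.

## 6 Discussion and Perspectives for Further Research

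Theorem 1 turns simultaneous guarantees for two-group linear methods into a guarantee for many groups, expressed through an exact Bayes error. Its proof never uses the joint law of the pairwise scores, nor the behaviour of a score on groups outside its own pair.

The rule is randomized and not linear. The constants in (7) are far too large to guide practice, and no numerical evaluation is offered. When the array $(D_{gh})$ is far from every Euclidean distance matrix, we do not claim that the best dominated configuration gives the min-max error. Finally, Step 3 relies on a common Gaussian covariance, so the heteroscedastic extension also proposed in [7] is not covered.

## A Proofs of Theorems 1–3

### A.1 The recursion

In this subsection $\hat\nu$ is any fixed configuration with all $r_{gh}\le\epsilon^{5/2}$, and $\psi^0$ is any soft decision. The $f_{gh}=-f_{hg}$ are fixed affine functions.

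**Lemma 1.** *For every value of the data, each $\psi^t$ is a soft decision.*

*Proof.* Assume this for $t-1$. Fix $s$ with $\phi^t(s)\ne0$, and omit $s$ and $t$. The $\omega_g$ sum to one. Put

$$H=\frac1{4\epsilon(1-\epsilon)}\sum_{g,h}\omega_g\omega_hr_{gh}^2 .$$

We show that $\|\phi\|_a\le e^H$ and $\|\psi\|_a\le e^{-H}\|\phi\|_a$.

Let $\bar\nu=\sum_g\omega_g\hat\nu_g$ and $\tau_g=(\hat\nu_g-\bar\nu)/\sqrt T$. Then

$$\|\tau_g\|^2\le\epsilon^5,\qquad \sum_g\omega_g\|\tau_g\|^2=\tfrac12\sum_{g,h}\omega_g\omega_hr_{gh}^2.$$

Put $L_g=\exp(\tau_g^\top N-\|\tau_g\|^2/2)$ and $\chi=\psi^{t-1}(s+\bar\nu/T+N/\sqrt T)$. A Gaussian change of measure gives $\phi_g=E_N[L_g\chi_g]$. Since $\|\chi\|_a\le1$, the inequalities of Hölder and Jensen yield

$$\|\phi\|_a=\sum_g\omega_g^{1/b}\phi_g\le E_N\Big(\sum_g\omega_gL_g^b\Big)^{1/b}\le\Big(\sum_g\omega_ge^{b(b-1)\|\tau_g\|^2/2}\Big)^{1/b}.$$

Each exponent is at most $\epsilon$, and $e^x\le1+x/(1-\epsilon)$ on $[0,\epsilon]$. So the right side is at most $(1+bH)^{1/b}\le e^H$.

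For the second inequality, write $z_{gh}=u_{gh}-v_{gh}$, where

$$u_{gh}=\frac{r_{gh}y_{gh}}\epsilon,\qquad v_{gh}=\frac{r_{gh}^2(1+y_{gh}^2)}{4\epsilon(1-\epsilon)^2}.$$

Here $u_{gh}=-u_{hg}$, $|u_{gh}|\le\epsilon$ and $0\le v_{gh}\le\epsilon$. Let $\bar u_g=\sum_h\omega_hu_{gh}$ and $\bar v_g=\sum_h\omega_hv_{gh}$. Then $\psi_g=\phi_g(1+\bar u_g-\bar v_g)\ge0$. Antisymmetry gives $\sum_g\omega_g\bar u_g=0$ and

$$0\le\sum_{g,h}\omega_g\omega_h(u_{gh}-\bar u_g+\bar u_h)^2=\sum_{g,h}\omega_g\omega_hu_{gh}^2-2\sum_g\omega_g\bar u_g^2.\tag{9}$$

This is the least squares projection of paired comparisons on score differences (see [12]).

Since $(1+\bar u_g-\bar v_g)^\epsilon\ge2^{-\epsilon}\ge1-\epsilon$, convexity and then Taylor's formula give

$$(1+\bar u_g-\bar v_g)^a\le(1+\bar u_g)^a-a(1-\epsilon)\bar v_g\le1+a\bar u_g+\frac{a\epsilon\,\bar u_g^2}{2(1-\epsilon)}-a(1-\epsilon)\bar v_g .$$

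Average with the weights $\omega_g$ and use (9):

$$\frac{\|\psi\|_a^a}{\|\phi\|_a^a}\le1+a\sum_{g,h}\omega_g\omega_h\Big[\frac{\epsilon\,u_{gh}^2}{4(1-\epsilon)}-(1-\epsilon)v_{gh}\Big]=1-aH\le e^{-aH}.\qquad∎$$

**Lemma 2.** *Let $0\le r\le\epsilon^{5/2}$ and $k=r/(4(1-\epsilon)^2)$. Let $y$ be a $N(\xi,\sigma^2)$ variable clipped to $[-\ell,\ell]$, where $\ell=\epsilon^{-1/2}$, $\sigma\le1$ and $\xi\ge r/(2(1-\epsilon)^4)$. Then $E[y-k(1+y^2)]\ge0$.*

*Proof.* Because $2k\ell<1$, the function $y-k(1+y^2)$ increases on $[-\ell,\ell]$. We may therefore assume that $\xi=r/(2(1-\epsilon)^4)$, so that $\xi\le r\le\epsilon^3\ell$. With $N_1$ a standard Gaussian variable,

$$Ey=\int_0^\xi P(|x+\sigma N_1|\le\ell)\,dx\ge\xi\big(1-e^{-0.49/\epsilon}\big)\ge(1-\epsilon)\xi .$$

Also $Ey^2\le1+\xi^2\le1+\epsilon$. Hence $k(1+Ey^2)\le2k/(1-\epsilon)=(1-\epsilon)\xi$. ∎

**Proposition 1.** *Let $X\sim N_p(\mu,\Sigma)$ and fix $g$. Suppose that, for all $h\ne g$,*

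$$\operatorname{Var}f_{gh}(X)\le1,\qquad f_{gh}(\mu)\ge\frac{d_{gh}(\hat\nu)}{2(1-\epsilon)^4}.\tag{10}$$

*Then Steps 3 and 4 select $g$ with probability at least $\big(E\psi_g^0(\hat\nu_g+N)\big)^a$.*

*Proof.* Lemma 2 gives $Ez_{gh}^t\ge0$ for all $h$. The functions $\phi^t$ and $\omega^t$ are non-negative and depend only on $X^1,\dots,X^{t-1}$, which are independent of $X^t$. Thus $E\psi^t_g(s)\ge E\phi_g^t(s)$ for every $s$.

Integrate over $s$ with the Gaussian law in (8). By (5), this gives $EA_g^t(\psi^t)\ge EA_g^{t-1}(\psi^{t-1})$. Therefore $E\psi_g^T(0)\ge E\psi_g^0(\hat\nu_g+N)$, and Jensen's inequality completes the proof. ∎

### A.2 Large distances

The cap in (2) shortens the large distances. The next lemma bounds its effect. It uses the classical Gaussian interpolation behind comparison theorems of Slepian type, such as that of [15].

**Lemma 3.** *Suppose that every pair satisfies $d_{gh}(\nu')\ge d_{gh}(\nu)$ or $d_{gh}(\nu')^2\ge\Lambda$. Then*

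$$V(\nu')\ge V(\nu)-\frac{2G}\epsilon e^{-\Lambda/8}.$$

*Proof.* Write $d_{gh}$ and $d'_{gh}$ for the two sets of distances. Let $Q^t$, $0\le t\le1$, interpolate linearly between the Gram matrices of $\nu$ and $\nu'$. Let $\xi$ be Gaussian with covariance $Q^t$ and means $\ln\pi_g-Q^t_{gg}/2$. Put

$$F(\xi)=\Big(\sum_ge^{b\xi_g}\Big)^{1/b},\qquad q_g=e^{b\xi_g}/F^b.$$

Then $EF$ equals $V(\nu)$ at $t=0$ and $V(\nu')$ at $t=1$. Direct differentiation shows that

$$\partial_g\partial_hF-\mathbf 1(g=h)\,\partial_gF=(b-1)F\big(q_g\mathbf 1(g=h)-q_gq_h\big).$$

These functions grow at most exponentially, so Gaussian integration by parts gives

$$\frac d{dt}EF=\frac1{2\epsilon}\sum_{g<h}(d_{gh}'^{\,2}-d_{gh}^2)\,E[Fq_gq_h].$$

Only pairs with $d'_{gh}<d_{gh}$ contribute negative terms. Since $Fq_gq_h\le F(q_gq_h)^{1/(2b)}=e^{(\xi_g+\xi_h)/2}$,

$$E[Fq_gq_h]\le\sqrt{\pi_g\pi_h}\,\exp\big\{-[(1-t)d_{gh}^2+t\,d_{gh}'^{\,2}]/8\big\}.$$

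After integration over $t$, each such pair costs at most $(4/\epsilon)\sqrt{\pi_g\pi_h}\,e^{-\Lambda/8}$. Finally, $\sum_{g<h}\sqrt{\pi_g\pi_h}\le G/2$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal E$ be the event that, for all $g\ne h$,

$$\sigma_{gh}\le\hat\sigma_{gh}\le\frac{\sigma_{gh}}{(1-\epsilon)^2},\qquad |w_{gh}^\top(\bar X_g-\mu_g)|\le\frac{\epsilon c\,\sigma_{gh}}4 .$$

The chi-square bounds of [13] imply $P(|(\chi^2_T/T)^{1/2}-1|>\epsilon)\le2e^{-T\epsilon^2/4}$. Together with the Gaussian tail bound, this gives

$$P(\mathcal E^c)\le G^2e^{-T\epsilon^2/4}+G^2e^{-\epsilon^2c^2m/32}.\tag{11}$$

On $\mathcal E$ we have $\hat\sigma_{gh}\hat D_{gh}\ge\sigma_{gh}(D_{gh}-\epsilon c/2)\ge(1-\epsilon)\sigma_{gh}D_{gh}$. It follows that

$$\hat D_{gh}\ge(1-\epsilon)^3D_{gh},\qquad f_{gh}(\mu_g)\ge\frac{\hat D_{gh}}2-\frac{\epsilon c\,\sigma_{gh}}{4\hat\sigma_{gh}}\ge\frac{(1-\epsilon)\hat D_{gh}}2 .$$

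Condition on the data used in Step 1, which are independent of those used to form the $X^t$. On $\mathcal E$, the constraint (2) ensures that (10) holds for each $g$ with $\mu=\mu_g$. By Proposition 1 and Jensen's inequality, the conditional error is at most

$$1-V(\hat\nu)^a\le a\,(1-V(\hat\nu)).\tag{12}$$

To bound $V(\hat\nu)$ from below, put $J=\epsilon^5T$ and $x_{gh}=(1-\epsilon)^{16}d_{gh}(\nu)^2/J$. The Gaussian kernel matrix $(e^{-x_{gh}})$ is positive semidefinite [16]. So there is a configuration $\nu'$ with

$$d_{gh}(\nu')^2=J(1-e^{-x_{gh}}).$$

This quantity is at most $\min(J,Jx_{gh})$, so $\nu'$ satisfies (2) on $\mathcal E$.

Let $\nu^-=(1-\epsilon)^9\nu$. If $e^{-x_{gh}}\ge1-\epsilon$, then $d_{gh}(\nu')^2\ge Jx_{gh}e^{-x_{gh}}\ge d_{gh}(\nu^-)^2$. Otherwise $d_{gh}(\nu')^2\ge\epsilon J$. Lemma 3 now gives

$$V(\hat\nu)\ge V(\nu')\ge V(\nu^-)-\frac{2G}\epsilon e^{-\epsilon^6T/8}.$$

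Combining this with (11), (12) and $T\ge n/3$, we obtain

$$W(\delta_C,\theta)\le a\,(1-V(\nu^-))+\frac{2G^2}\epsilon e^{-\epsilon^6n/24}+G^2e^{-\epsilon^2c^2m/32}.\tag{13}$$

Part (i) follows because $1-V(\nu^-)\le B(\nu^-)\le B((1-9\epsilon)\nu)$.

In part (ii), $\epsilon\to0$ and eventually $\min(m,n)=\epsilon^{-7}\ln G$. Both remainder terms in (13) then tend to zero, which proves the first statement.

Under the stronger condition we also have $\epsilon\ln G\to0$. Fix $\gamma>0$ and let $\nu_g^+=(\nu^-_g,\gamma e_g)$, where the $e_g$ are coordinate vectors. The densities of $N(\gamma e_g,I)$ and $N(0,I)$ are within $L^1$ distance $\gamma$, and $\|\cdot\|_b\le\|\cdot\|_1$. Hence $V(\nu^+)\le V(\nu^-)+\gamma$.

If $d_{gh}(\nu^+)<d_{gh}(\nu)$, then $2\gamma^2<18\epsilon\,d_{gh}(\nu)^2$. For small $\epsilon$ this implies $d_{gh}(\nu^+)^2\ge\gamma^2/(36\epsilon)$. By Lemma 3,

$$V(\nu^-)\ge V(\nu)-\gamma-\frac{2G}\epsilon e^{-\gamma^2/(288\epsilon)}\ge1-B(\nu)-\gamma-o(1).$$

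Insert this in (13) and let $\gamma\to0$. ∎

### A.4 Proof of Theorem 2

We may take $\Sigma=I$. If $d_{gh}(\nu)=0$, set $f_{gh}=0$. Otherwise, projecting on the point of least norm in the closure of $C_g-C_h$ gives an affine function $f_{gh}=-f_{hg}$ with unit gradient. Its intercept can be chosen so that it is at least $d_{gh}(\nu)/2$ on $C_g$ and at most $-d_{gh}(\nu)/2$ on $C_h$.

Take $\hat\nu=(1-\epsilon)^4\nu$ and $T$ large enough that all $r_{gh}\le\epsilon^{5/2}$. Let $\psi^0$ be the vector of assignment probabilities of $\delta_0$, which is a soft decision. Run Steps 3 and 4 with simulated $Z_i$, and average over them. By Proposition 1, the resulting assignment probabilities satisfy

$$E_\mu\delta^\epsilon_g(X)\ge\big(E\psi^0_g((1-\epsilon)^4\nu_g+N)\big)^{1+\epsilon}\qquad\text{for all }g\text{ and }\mu\in C_g.$$

As $\epsilon\to0$, the right side tends to $E\psi_g^0(\nu_g+N)$. Along a subsequence, the $\delta_g^\epsilon$ converge weak-\* in $L^\infty(\mathbb R^p)$ to non-negative functions that sum to one. Every Gaussian density is integrable, so the inequalities pass to the limit. ∎

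### A.5 Proof of Theorem 3

Part (i) follows from Corollary 1 and (7), with $S_{gh}=S$, $\eta=0$, $m=\infty$ and $\epsilon$ arbitrarily small.

For the other parts, a linear change of variables allows us to take $S=I$. Put $\rho=(K-1)/(K+1)$, so that $(1+\rho)/(1-\rho)=K$ and $1-\rho^2=\kappa^2$. In each case we fix the means and average the regret over a prior on $\Sigma$.

*Part (ii).* Let $\mu_g=2g\,e_1$ and $\Sigma_u=I+\rho(e_1u^\top+ue_1^\top)$, where $u=(0,\pm1,\dots,\pm1)^\top/\sqrt{p-1}$ has independent uniform signs. These parameters lie in $\Gamma_K$. Neighbouring means are at Mahalanobis distance $2/\kappa$, so

$$B(\lambda\nu(\theta))=2(1-1/G)\,\Phi(-\lambda/\kappa).$$

Let $u,u'$ be independent draws from the posterior given $Z=(Z_1,\dots,Z_n)$. The mutual information between $u$ and $Z$ is at most

$$n\,\mathrm{KL}\big(N(0,\Sigma_u)\,\|\,N(0,I)\big)=n\ln(1/\kappa).$$

For fixed $u'$ and $u$ drawn from the prior, the sub-Gaussian bound for random signs gives $E\exp\{(p-1)(u^\top u')^2/4\}\le\sqrt2$. The entropy inequality $E_Pf\le\mathrm{KL}(P\|Q)+\ln E_Qe^f$ then yields, for the posterior draws,

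$$E(u^\top u')^2\le\frac{4\big(n\ln(1/\kappa)+\ln\sqrt2\big)}{p-1}\to0 .$$

Given $Z$, the noise $X-\mu_Y$ is a posterior mixture of the laws $N(0,\Sigma_u)$. Its chi-square divergence from $N(0,I)$ equals

$$E\big[\det\big(I-(\Sigma_u-I)(\Sigma_{u'}-I)\big)^{-1/2}\,\big|\,Z\big]-1=E\big[(1-\rho^2u^\top u')^{-1}\,\big|\,Z\big]-1 .$$

The expectation of this quantity tends to zero, and hence so does the expected total variation distance. Every rule therefore has average error at least $2(1-1/G)\Phi(-1)-o(1)$. Thus $\liminf R(\lambda)\ge\Phi(-1)-\Phi(-\lambda/\kappa)>0$.

*Part (iii).* Here $G\to\infty$. Choose $\tau<1+\rho$ with $\lambda^2\tau>1-\rho$, and put $A=\sqrt{2\tau\ln G}$ and $\eta=1/\ln G$.

Form $G$ independent blocks of two variables, with unit variances and correlations $\rho_g$. Any remaining variables are independent standard Gaussian. In block $g$, the normalized sum and difference have variances $1+\rho_g$ and $1-\rho_g$. Let $\mu_g$ equal $A$ on the sum coordinate of block $g$, and zero elsewhere. Draw the $\rho_g$ independently, equal to $\rho$ with probability $\eta$ and to $-\rho$ otherwise.

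In the reference problem $\lambda\nu(\theta)$, choose the largest sum coordinate among the blocks with $\rho_g=-\rho$. For these groups the squared signal $\lambda^2A^2/(1-\rho)$ exceeds $2\ln G$ by a fixed factor, so their errors tend to zero. The other groups have expected proportion $\eta$. Hence the prior mean of $B(\lambda\nu(\theta))$ tends to zero.

Now consider any rule, with assignment probabilities $\delta_g$. Let $U_g$ collect block $g$ of $X,Z_1,\dots,Z_n$. Given $Y$, the $U_g$ are independent, with law $P_1$ for $g=Y$ and $P_0$ otherwise. Here $P_i=\eta P_i^++(1-\eta)P_i^-$, according to the sign of $\rho_g$.

Replacing $P_1$ by $P_1^-$ changes the success probability by at most $\eta$. Let $L=dP_1^-/dP_0$, and let $E_0$ denote expectation when all blocks have law $P_0$. For any $\zeta$, the success probability is at most

$$\eta+\frac1G\sum_gE_0[\delta_gL(U_g)]\le\eta+G^{\zeta-1}+P_1^-(L>G^\zeta).\tag{14}$$

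We have $P_0\ge\eta P_0^+$, and the Gaussian laws $P_1^-$ and $P_0^+$ have equal covariance determinants. So $\ln L\le\ln(1/\eta)+Q/2$, where $Q$ is the quadratic form in the density of $P_0^+$. Under $P_1^-$,

$$Q=\frac{(A+O_P(1))^2}{1+\rho}+O_P(n)=\Big(\frac{2\tau}{1+\rho}+o_P(1)\Big)\ln G .$$

For $\tau/(1+\rho)<\zeta<1$, the bound (14) tends to zero, uniformly over rules. Hence $R(\lambda)\to1$. ∎

## References

1. F. Abramovich and M. Pensky. Classification with Many Classes: Challenges and Pluses. *Journal of Multivariate Analysis* 174: 104536, 2019.
2. P.J. Bickel and E. Levina. Some Theory for Fisher's Linear Discriminant Function, "Naive Bayes", and Some Alternatives when There Are Many More Variables than Observations. *Bernoulli* 10: 989–1010, 2004.
3. X. Bing and M. Wegkamp. Optimal Discriminant Analysis in High-Dimensional Latent Factor Models. *Annals of Statistics* 51: 1232–1257, 2023.
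4. M.V. Burnashev. On the Minimax Detection of an Inaccurately Known Signal in a White Gaussian Noise Background. *Theory of Probability and Its Applications* 24: 107–119, 1979.
5. K.R. Davidson and S.J. Szarek. Local Operator Theory, Random Matrices and Banach Spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland, Amsterdam, 2001.
6. D.L. Donoho and B. Ghorbani. Optimal Covariance Estimation for Condition Number Loss in the Spiked Model. arXiv:1810.07403, 2018.
7. A.P. Duarte Silva. Linear Discriminant Rules for High-Dimensional Correlated Data: Asymptotic and Finite Sample Results. Working Paper (Management) 09/2009, Universidade Católica Portuguesa, Porto, 2009.
8. Y. Freund and R.E. Schapire. Adaptive Game Playing Using Multiplicative Weights. *Games and Economic Behavior* 29: 79–103, 1999.
9. J.H. Friedman. Another Approach to Polychotomous Classification. Technical report, Stanford University, 1996.
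10. A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis Testing by Convex Optimization. *Electronic Journal of Statistics* 9: 1645–1712, 2015.
11. T. Hastie and R. Tibshirani. Classification by Pairwise Coupling. *Annals of Statistics* 26: 451–471, 1998.
12. X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical Ranking and Combinatorial Hodge Theory. *Mathematical Programming* 127: 203–244, 2011.
13. B. Laurent and P. Massart. Adaptive Estimation of a Quadratic Functional by Model Selection. *Annals of Statistics* 28: 1302–1338, 2000.
14. A.W. Marshall and I. Olkin. Matrix Versions of the Cauchy and Kantorovich Inequalities. *Aequationes Mathematicae* 40: 89–93, 1990.
15. J. Mourtada. Universal Coding, Intrinsic Volumes, and Metric Complexity. arXiv:2303.07279, 2023.
16. I.J. Schoenberg. Metric Spaces and Positive Definite Functions. *Transactions of the American Mathematical Society* 44: 522–536, 1938.
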